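# How many offers does a budget-feasible clock auction need beyond submodular valuations?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mechanism design; Budget-feasible; Clock auctions; Pricing complexity

## Abstract

Han, Zhang and Cui defined the pricing complexity of a clock auction as the largest number of prices offered to one seller. They showed that one offer suffices for a constant approximation in budget-feasible procurement with submodular valuations. We ask what $k$ offers can achieve for XOS and subadditive valuations with $n$ sellers.

For deterministic auctions, the optimal ratio is $\Theta(n^{1/(2k+1)})$ for both classes and every fixed $k$. For randomized auctions, a ratio of $\rho$ requires $\Omega(\log n/(\rho^2\log 2\rho))$ offers, so a constant ratio requires $\Omega(\log n)$ offers. Conversely, one randomized offer achieves $O(\log n/\log\log n)$, and $k$ offers achieve $O(\log\log n+(\log n)/k)$. The lower bounds need no computational assumptions.

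## 1. Introduction

Consider a crowdsourcing task owner who buys images from workers under a fixed budget. The owner has several candidate models and will train only one of them, so a collection of images is worth the best of several additive scores. Such a valuation is called XOS, and it need not be submodular. Since the workers' costs are private, the owner needs a *budget-feasible mechanism* (BFM) in the sense of Singer [14].

Clock auctions [12] are attractive here because a worker only has to accept or reject a sequence of falling prices. However, workers may not stay for many offers. This led Han, Zhang and Cui [9] to introduce *pricing complexity*. Their TripleEagle auctions achieve constant ratios for submodular valuations with one offer per seller, so further offers can gain only a constant factor for that class. We study how much each further offer is worth when the valuation is XOS or subadditive.

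### 1.1. Main results of related work

**BFMs for submodular valuations:** Balkanski et al. [2] give a deterministic clock auction with ratio 4.75 for monotone valuations, using $O(\log n)$ offers per seller. TripleEagle [9] achieves 4.45 deterministically and 4.08 with randomization, using one offer. Han and Lu [8] improve both ratios to 3.796, again with one offer.

**BFMs for XOS and subadditive valuations:** With sealed bids, constant ratios exist for both classes [3,4], and Neogi et al. [13] obtain $O(\log\log n)$ for subadditive valuations in polynomial time with demand queries. For clock auctions, the best published ratio we know of is the $O(\log n/\log\log n)$ of [2,3], where the number of offers is unrestricted.

**Lower bounds in other models:** Charalampopoulos et al. [5] prove an $\Omega(\log n/(\log\log n)^2)$ bound for online XOS procurement. Their buyer must hire irrevocably, whereas a clock auction chooses its winners at the end. Afshinmehr et al. [1] prove a tight $\Theta(\log n/\log\log n)$ bound for welfare in ascending clock auctions, a setting with neither a budget nor a limit on offers.

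### 1.2. Limitations of prior work and our contributions

To our knowledge, no earlier work shows that a constant approximation can require a growing number of offers, or gives a trade-off between pricing complexity and ratio. We prove the following for pricing complexity $k$. The upper bounds hold for all monotone subadditive valuations, and the lower bounds already hold for XOS valuations.

- The optimal deterministic ratio lies between $\frac12\lfloor n^{1/(2k+1)}\rfloor$ and $65k^2\lceil n^{1/(2k+1)}\rceil$ (Theorems 1 and 2). Thus one, two and three offers give $\Theta(n^{1/3})$, $\Theta(n^{1/5})$ and $\Theta(n^{1/7})$.
- Let $x=(\log n)/k$ and $\lambda=\log\log n$. A randomized auction achieves ratio $O\big(\lambda+x/\log(2+x/\lambda)\big)$ (Theorem 3). One offer therefore matches the ratio of [2,3], and any unbounded number of offers improves on it.
- Every randomized auction has ratio $\Omega\big(\sqrt{x/\log(2+x)}\big)$ (Theorem 4). Hence the one-offer guarantees of [8,9] cannot extend to XOS valuations, even with randomization and $o(\log n)$ offers.

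The randomized bounds do not match. They differ roughly quadratically, and by the additive term $\lambda$. Our mechanisms also have unrestricted access to the valuation, and we do not claim that they run in polynomial time.

Several ingredients come from earlier work. Setting aside a solution until its value is doubled is from [2], and sacrificing a random sample of sellers appears in [3]. Section 4 uses the exponential mechanism [11], a Lipschitz extension as in [10], and the principle that privacy prevents overfitting [7]. It telescopes over doubly exponential scales as in [6,13]. Like [1], our randomized lower bound uses geometric tiers and large random set families, but its argument rests on counting offers and hiding planted sets.

Section 2 gives the definitions. Sections 3 and 4 treat deterministic and randomized auctions, and Section 5 concludes. The longer proofs of lemmas are in the appendices.

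## 2. Preliminaries

There is a set $\mathcal N$ of $n\ge2$ sellers, a budget $B$, and a public monotone valuation $f$ with $f(\emptyset)=0$. The valuation is *subadditive* if $f(X\cup Y)\le f(X)+f(Y)$ for all $X,Y$. It is *XOS* if it is a maximum of non-negative additive functions. XOS valuations are subadditive, and sums of XOS valuations are XOS.

Seller $u$ has a private cost $c(u)$. As in [9], we assume $0\le c(u)\le B$. Let $O$ maximize $f$ subject to $c(O)\le B$, and put $\mathrm{OPT}=f(O)$. Let $v^*$ maximize $f(\{u\})$. We assume $f(v^*)>0$, since otherwise $f$ is zero.

In a *clock auction*, every seller starts with standing price $B$. The auction adaptively picks an active seller and offers a price no higher than the standing one. If the price is at least $c(u)$, the seller accepts and it becomes the standing price. Otherwise the seller leaves permanently. A set of active sellers is *affordable* if its standing prices sum to at most $B$. The auction returns an affordable set $S$ and pays these prices. Such auctions are obviously strategyproof and individually rational [12].

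The auction has *pricing complexity* $k$ if no seller receives more than $k$ offers on any input. A randomized auction is a distribution over such auctions. It has ratio $\rho$ if $\mathrm{OPT}\le\rho\,\mathbb E[f(S)]$ on every input. Logarithms written $\log$ have base 2, and $B=1$ except in Section 4.2 and its proofs.

A *$\gamma$-sample* of a set contains each element independently with probability $\gamma$. We use a standard coupling. If each element joins a random set with conditional probability at least (at most) $\gamma$, given the earlier elements, then that set can be coupled to contain (be contained in) a $\gamma$-sample.

## 3. Deterministic BFM for subadditive valuations

Put
$$q=\lceil n^{1/(2k+1)}\rceil,\qquad A=\lceil\log n\rceil,\qquad r_a=\lceil q\,2^{-a/(2k)}\rceil\quad(0\le a\le A).$$

Algorithm 1 keeps an affordable *incumbent* $S$ and a disjoint *pool* $P$. Replaced incumbents are discarded. The operation **Upgrade** repeats the following while possible: find an affordable $Y\subseteq P$ with $f(Y)>2f(S)$, remove it from $P$, and set $S\leftarrow Y$.

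**Algorithm 1: ThinAndCut**

1. Set $S\leftarrow\{v^*\}$ and $P\leftarrow\mathcal N\setminus\{v^*\}$.
2. For each round $i=1,\dots,k$:
   - Run Upgrade. Then set $U\leftarrow P$ and $P\leftarrow\emptyset$.
   - For each scale $a=0,\dots,A$ in turn, put $s=2^aq^{i-1}$. Call $X\subseteq U$ *rich* if $|X|=r_as$, all its standing prices are at least $1/s$, and every $s$-element subset has value above $2f(S)$. While a rich set $X$ exists:
     - Remove $X$ from $U$ and offer $1/(qs)$ to its members. Let $Y$ be those who accept.
     - If $|Y|\ge s$, set $S\leftarrow Y$. Otherwise add $Y$ to $P$.
3. Run Upgrade and return $S$.

Each seller gets at most one offer per round. Every incumbent is affordable because $r_a\le q$, and each is worth more than twice its predecessor.

The exponent arises because an offer makes progress in two ways. At scale 0, it cuts the price by a factor $q$. Unless it improves the incumbent, it also thins the tested set by a factor $q$. So $k$ offers reduce the total standing price from $n$ to about $n/q^{2k}\le q$. Larger scales cut prices further and can thin less, which keeps the sum of the losses over all scales small.

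### 3.1. Performance analysis of ThinAndCut

Let $v$ be the value of the returned set. From $\log q\le q-1$ and $1-2^{-1/(2k)}\ge 1/(4k)$ we get
$$A+1\le3kq,\qquad \sum_{a=0}^A(r_a+1)\le4kq+2(A+1)\le10kq.\tag{1}$$

**Lemma 1.** *The final pool has value at most $14kqv$.*

**Proof.** Let $M_{i,a}$ count the sellers added to $P$ in round $i$ at scales at most $a$, and put $M_{0,a}=n$. The sellers tested at these scales began round $i$ with prices at least $1/(2^aq^{i-1})$, so there are at most $M_{i-1,a}$ of them. As $r_a$ is non-increasing, each tested set contributes at most a $1/r_a$ fraction of its members to $P$. Hence $M_{i,a}\le M_{i-1,a}/r_a$, and
$$M_{k,a}\le n/r_a^k\le q^{k+1}2^{a/2}.$$

Sellers added at scale $a$ of round $k$ have price $1/(2^aq^k)$, so they split into at most $\lceil q2^{-a/2}\rceil$ affordable sets. The final pool thus splits into at most $4q+A+1\le7kq$ affordable sets. After the last Upgrade, each has value at most $2v$. □

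A seller is *lost in round $i$* if it rejects an offer in that round or is still in $U$ when the round ends.

**Lemma 2.** *The members of $O$ lost in any one round have value at most $50kqv$.*

Combining the two lemmas gives the guarantee.

**Theorem 1.** *For monotone subadditive valuations, ThinAndCut has pricing complexity $k$ and ratio at most $65k^2\lceil n^{1/(2k+1)}\rceil$.*

**Proof.** Every seller belongs to some incumbent, is lost in some round, or is in the final pool. The values of all incumbents sum to at most $2v$. Therefore $\mathrm{OPT}\le(2+50k^2q+14kq)v\le65k^2qv$. □

### 3.2. Lower bound

**Theorem 2.** *For all $n$ and $k$, there is an XOS valuation on which every deterministic clock auction with pricing complexity $k$ has ratio at least $\frac12\lfloor n^{1/(2k+1)}\rfloor$.*

**Proof.** Here let $q=\lfloor n^{1/(2k+1)}\rfloor$, and assume $q\ge2$. We use $q^{2k+1}$ sellers and let $f$ ignore the rest. For $1\le j\le k+1$, partition the sellers into *$j$-blocks* of size $q^{2j-1}$, so that each $(j+1)$-block is a union of $q^2$ $j$-blocks. Define the XOS valuation
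$$f(X)=\max_{j}\ \max_{C\text{ a }j\text{-block}}\frac{|X\cap C|}{q^j}.$$

The *class* of a price $p$ is the least $j\in\{0,\dots,k\}$ with $p\ge q^{-j}$, or $k+1$ if there is none. A seller's *rank* is the class of its standing price. A $j$-block is *full* once $q^{j-1}$ of its sellers have reached rank $j$.

An adversary accepts a class-$j$ offer in exactly two cases:

- the seller already has rank $j$;
- the seller has rank $j-1$ and its $j$-block is not full.

At the end, a seller who rejected a class-$j$ offer is given cost $q^{-(j-1)}$, and all others are given cost 0. These costs reproduce every answer, because a seller who rejected class $j$ accepted only classes below $j$.

*The auction obtains at most $2/q$.* In a $j$-block, at most $q^{j-1}$ winners have rank at least $j$, since ranks rise one step at a time. Every other winner is paid at least $q^{-(j-1)}$, so there are at most $q^{j-1}$ of those. Thus $f(S)\le2/q$.

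*The optimum is at least 1.* No seller reaches rank $k+1$ with $k$ offers, so the $(k+1)$-block never becomes full. Choose the least $j$ for which some $j$-block $C$ never becomes full. Then $q^j$ sellers of $C$ reached rank $j-1$. This is trivial for $j=1$, and for $j>1$ each of the $q^2$ full sub-blocks supplies $q^{j-2}$ of them. None of these sellers rejected an offer of class at most $j$, so each costs at most $q^{-j}$. Together they cost at most 1 and have value at least 1. □

## 4. Randomized BFM for subadditive valuations

Our randomized auction lowers prices along a ladder and freezes some sellers at each level. To choose them well, it must anticipate who will accept lower prices. It obtains this information from random *probes*, who cannot win. The danger is that it builds a solution whose value lies mostly in the probes. We prevent this by making its choices insensitive to whether any one seller is a probe.

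A *ladder* is a sequence $1\ge p_1>\dots>p_L\ge1/n$ with $p_{j+1}=p_j/K$, where $K\ge2$. Put
$$\theta=\frac{f(v^*)}n,\qquad \Lambda=\frac{K}{4L\ln(n+1)},\qquad \tau_j=\frac{4\Lambda p_j}{K}.$$

A *plan* is a sequence $\mathbf X=(X_1,\dots,X_L)$ of disjoint sets with $\sum_jp_j|X_j|\le1$. A prefix of a plan is a *partial plan*. Writing $X=\bigcup_jX_j$, define
$$G(\mathbf X)=\min_{Y\subseteq X}\Big[\ln\big(f(X\setminus Y)+\theta\big)+\Lambda\sum_jp_j|Y\cap X_j|\Big].$$

**Algorithm 2: Lookahead**, given a ladder and an integer $m\ge L/k$

1. Split $\{1,\dots,L\}$ into $m$ possibly empty *windows* of at most $k$ levels each. Give every seller an independent uniform window. Let $\ell(u)$ be the largest $j$ in $u$'s window with $c(u)\le p_j$, or 0 if there is none.
2. Independently, let the probe set $R$ be a $\frac12$-sample of $\mathcal N$. Learn $\ell(u)$ for each probe by offering its window's prices in decreasing order.
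3. For $j=1,\dots,L$:
   - For each active non-probe $u\notin F_1\cup\dots\cup F_{j-1}$, determine whether $\ell(u)\ge j$. To do so, offer the price of the first level at least $j$ in its window, unless that price was already offered. If there is no such level, then $\ell(u)<j$.
   - Let $\mathcal F_j$ consist of all $F\subseteq\{u:\ell(u)\ge j\}$ for which $(F_1,\dots,F_{j-1},F)$ is a partial plan. These sets may include probes.
   - Let $V_j(F)$ be the maximum of $G$ over all completions of this partial plan in which, for every $i>j$, the $i$th set consists of probes with $\ell(u)=i$.
   - Draw $F_j\in\mathcal F_j$ with probability proportional to $\exp(V_j(F_j)/\tau_j)$.
4. Return $S=(F_1\cup\dots\cup F_L)\setminus R$.

Each seller receives at most $k$ offers, in decreasing order. A winner in $F_j$ has standing price at most $p_j$, so $S$ is affordable.

It remains to choose the ladder. We assume that $n$ exceeds a large absolute constant, since otherwise returning $v^*$ suffices. Put $\Gamma=(\log n)^{10}$ and define *stages* $t=0,1,\dots$ by $K_t=\sigma_t^{d_t}$, where
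$$m_0=\max\Big\{2,\Big\lceil\frac{1+\log_\Gamma n}{k}\Big\rceil\Big\},\qquad \sigma_0=m_0,\qquad d_0=\lceil\log_{m_0}\Gamma\rceil,$$
$$\sigma_t=K_{t-1}^{1/2},\qquad d_t=4,\qquad m_t=\Big\lceil\frac{1+\log_{K_t}n}{k}\Big\rceil\qquad(t\ge1).$$
Thus $K_0\ge\Gamma$ and $K_t=K_{t-1}^2$. Let $T$ be the first stage with $K_T>n^2$, and put $Z=\sum_{t=0}^Td_tm_t$.

**Algorithm 3: RandomLadder**

1. Choose $t\le T$ with probability $d_tm_t/Z$, and choose $r\in\{0,\dots,d_t-1\}$ uniformly.
2. Form the ladder of all prices $\sigma_t^{-r}K_t^{-i}$, for integers $i\ge0$, that are at least $1/n$.
3. Run Lookahead on this ladder with $m=m_t$. If the ladder is empty, return $\emptyset$.

### 4.1. Performance analysis of RandomLadder

Lookahead competes with the value that remains in a set after a very cheap subset is deleted. For a fixed ladder, put $\varepsilon=\ln(n^2+1)/\Lambda$, and put $w(u)=p_{\ell(u)}$ when $\ell(u)\ge1$. Define
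$$h_w(X)=\min\{f(X\setminus Y):Y\subseteq X,\ w(Y)\le\varepsilon\}.$$
Let $H$ be the maximum of $h_w(X)$ over sets $X$ of probes with positive levels and $w(X)\le1$.

**Lemma 3.** *Lookahead satisfies $\mathbb E[H]\le e\,(3\,\mathbb E[f(S)]+\theta)$.*

The deleted subsets are passed to the next stage. Put $c'(u)=\max\{c(u),1/n\}$ and $\Phi(b)=\max\{f(X):c'(X)\le b\}$. Let $b_0=2$ and $b_{t+1}=K_t^{-1/2}$.

**Lemma 4.** *If $E_t$ is the expected value of RandomLadder conditional on stage $t$, then*
$$\Phi(b_t)-\Phi(b_{t+1})\le6e\,d_tm_t\,(3E_t+\theta).$$

**Theorem 3.** *Let $x=(\log n)/k$ and $\lambda=\log\log n$. For monotone subadditive valuations, RandomLadder has pricing complexity $k$ and ratio*
$$O\Big(\lambda+\frac{x}{\log(2+x/\lambda)}\Big).$$

**Proof.** We have $\Phi(b_0)\ge\mathrm{OPT}$, and $\Phi(b_{T+1})=0$ because $b_{T+1}<1/n$. Summing Lemma 4 gives
$$\mathrm{OPT}\le6eZ\,(3\,\mathbb E[f(S)]+\theta).$$

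Since $2\le m_0\le2+x/(10\lambda)$ and $d_0\le1+10\lambda/\log m_0$, the term $d_0m_0$ is within the claimed bound. For $t\ge1$ we have $m_t\le2+2^{-t}x/(10\lambda)$, and $T=O(\lambda)$. The remaining terms of $Z$ therefore sum to $O(\lambda+x/\lambda)$, which is also within the bound because $x\le\log n$.

Finally, $Z=O(\log n)$ and $\theta\le\mathrm{OPT}/n$, so $6eZ\theta\le\mathrm{OPT}/2$ for large $n$. The ratio is at most $36eZ$. □

### 4.2. Lower bound

We hide one valuable block of sellers at each of $L$ price levels. Finding a block requires testing a substantial fraction of the market at its level. With $k$ offers per seller, this is possible at only a few levels.

Fix an integer $D\ge8$, and put $L=kD^2$, $n=D^{5L}$ and $B=L$. For $0\le j\le L$ let
$$h_j=D^{L+j},\qquad p_j=1/h_j,\qquad \varepsilon_j=D^{-2j}.$$
For $1\le j\le L$ let
$$\alpha_j=\frac{\varepsilon_{j-1}}2=\frac{D^2\varepsilon_j}{2},\qquad t_j=\frac{h_j}D,\qquad s_j=\frac{\varepsilon_jn}{24D}.$$

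**Lemma 5.** *There is a list $\mathcal C_j$ of $n(4D^2)^{t_j}$ subsets of $\mathcal N$, called blocks, each of size $h_j/\alpha_j$, with the following property. Every set of at most $s_j$ sellers meets at most $6n$ of the blocks in $t_j$ or more elements.*

**The valuation.** Let $f=\sum_{j=1}^Lf_j$, where
$$f_j(X)=\max_{C\in\mathcal C_j}\min\{1,|X\cap C|/h_j\}.$$
Each $f_j$ is a maximum of additive functions, one for every $h_j$-element subset of a block. So $f$ is XOS.

**The costs.** Independently choose uniform blocks $C_j^*\in\mathcal C_j$ and uniform numbers $\xi_u\in(0,1]$. For $1\le j\le L$, put $\pi_j(u)=\alpha_j$ if $u\in C_j^*$, and $\pi_j(u)=\varepsilon_j$ otherwise. Also put $\pi_0(u)=1$ and $\pi_{L+1}(u)=0$. Then
$$\pi_{j+1}(u)\le\varepsilon_j/2<\varepsilon_j\le\pi_j(u)\qquad(0\le j\le L).\tag{2}$$
The *level* of $u$ is the largest $j$ with $\xi_u\le\pi_j(u)$, and its cost is $p_j$ for that $j$. The *class* of a price $p$ is the least $j$ with $p_j\le p$, or $L+1$ if there is none. A seller accepts an offer exactly when its level is at least the offer's class.

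Fix a deterministic auction with pricing complexity $k$. Let $A_j$ be the set of sellers who accept a class-$j$ offer, and let $N_j=\{u:\xi_u\le\varepsilon_j\}$. The next lemma says that $N_j$ has little value, that finding $C_j^*$ requires many acceptances, and that acceptances are scarce.

**Lemma 6.** *The following hold, the first two for every $1\le j\le L$.*

1. $\mathbb E[f_j(N_j)]\le4/D+n4^{-t_j}$.
2. $\Pr\big[|A_j\cap C_j^*|\ge t_j\text{ and }|A_j|\le s_j\big]\le6\cdot4^{-t_j}$.
3. $\sum_{j=1}^L\Pr[|A_j|>s_j]\le25L/D$.

**Theorem 4.** *Let $k\ge1$ and $D\ge8$ be integers, and let $n\ge D^{5kD^2}$. There is an XOS valuation on which every randomized clock auction with pricing complexity $k$ has ratio at least $D/66$. Consequently, ratio $\rho$ requires*
$$k=\Omega\Big(\frac{\log n}{\rho^2\log2\rho}\Big).$$

**Proof.** Extra sellers can be ignored by $f$, so take $n=D^{5L}$. By averaging, it suffices to compare $\mathbb E[\mathrm{OPT}]$ with $\mathbb E[f(S)]$ for a deterministic auction on the random costs above.

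The number $Q_j$ of sellers $u\in C_j^*$ with $\xi_u\le\alpha_j$ is binomial with mean $h_j$, and each of them costs at most $p_j$. Choosing $\min\{Q_j,h_j\}$ of them for every $j$ costs at most $L=B$. Moreover,
$$\mathbb E\min\{Q_j,h_j\}=h_j-\tfrac12\mathbb E|Q_j-h_j|\ge h_j-\tfrac12\sqrt{h_j}\ge h_j/2.$$
Hence $\mathbb E[\mathrm{OPT}]\ge L/2$.

Let $S_{<j}$ be the set of winners whose final price has class below $j$. A winner whose final price has class above $j$ lies in $N_j$ by (2). One whose final price has class $j$ lies in $N_j$ or in $A_j\cap C_j^*$. Therefore
$$f_j(S)\le p_j|S_{<j}|+f_j(N_j)+\min\{1,|A_j\cap C_j^*|/h_j\}.$$

A winner whose final price has class $i$ is paid at least $p_i$, and $\sum_{j>i}p_j\le p_i/(D-1)$. So the first terms sum over $j$ to at most $B/(D-1)\le2L/D$. The last term is at most $1/D$ unless $|A_j\cap C_j^*|\ge t_j$. Lemma 6 now gives
$$\mathbb E[f(S)]\le\frac{(2+4+1+25)L}{D}+\sum_{j=1}^L(n+6)4^{-t_j}\le\frac{33L}{D},$$
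where the last step uses $t_j\ge D^L=n^{1/5}$ and $D^L\ge 8^{64}$. The ratio is thus at least $D/66$.

For the last assertion, take $D=\lfloor66\rho\rfloor+1$. An auction with ratio $\rho$ must then have $D^{5kD^2}>n$. □

**Remark.** For a constant ratio, no limit of order larger than $\log n$ can be an obstacle, because any clock auction can be simulated with $\lfloor\log n\rfloor$ offers at a loss of a factor 8. With $B=1$, round each offer down to a power of two, omit repeated prices, and treat a rounded price below $1/n$ as rejected. This runs the original auction on the costs $c'(u)$ rounded up to powers of two. Under those costs, $O$ costs at most 4 and splits into at most 8 feasible sets.

## 5. Conclusion

One offer per seller gives a constant ratio for submodular valuations, but for XOS and subadditive valuations the number of offers governs what is achievable. The optimal deterministic ratio is $\Theta(n^{1/(2k+1)})$ for every fixed $k$. Randomization makes the ratio sublogarithmic, yet it remains unbounded with $o(\log n)$ offers. We leave open whether the randomized one-offer ratio is closer to $\sqrt{\log n}$ or to $\log n$.

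## Appendix A. Proof of Lemma 2

Fix round $i$, write $s_a=2^aq^{i-1}$, and let $W$ be the set of members of $O$ lost in this round. "Price" below means the standing price just after the round's Upgrade. All prices in $W$ are at most $1/s_0$, and every subset of $W$ that is affordable at these prices has value at most $2v$.

Let $z_a$ count the members of $W$ who reject at scale $a$. Each costs more than $1/(qs_a)$, so $\sum_az_a/s_a\le q$.

For $a=A,A-1,\dots,0$ in turn, remove $s_a$-element subsets of value at most $2v$ from $W$ for as long as possible. Let $W_a$ be what remains after scale $a$. Every $s_a$-element subset of $W_a$ has value above $2v$. We count the members of $W_a$ in three groups.

- Fewer than $s_a$ have price below $1/s_a$, since $s_a$ such sellers would be affordable.
- At most $z_0+\dots+z_a$ rejected at scales up to $a$.
- The others have price at least $1/s_a$ and were still in $U$ when scale $a$ ended. There are fewer than $r_as_a$ of them, since otherwise they would contain a rich set.

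Thus $|W_a|\le(r_a+1)s_a+z_0+\dots+z_a$, and (1) gives
$$\sum_a\frac{|W_a|}{s_a}\le10kq+2\sum_a\frac{z_a}{s_a}\le10kq+2q.$$

At most one set is removed at scale $A$, because $s_A\ge n$. For $a\ge1$, at most $2|W_a|/s_a$ sets are removed at scale $a-1$. Finally, $W_0$ splits into at most $|W_0|/s_0+1$ affordable sets. So $W$ is a union of at most $2+2(10kq+2q)\le25kq$ sets, each of value at most $2v$. □

## Appendix B. Proof of Lemma 3

Fix the windows, and hence all levels. Write $\mathbf F=(F_1,\dots,F_L)$ and $F^*=\bigcup_jF_j$. Let $V_0$ be the maximum of $G$ over plans whose $i$th set consists of probes of level $i$, for every $i$.

*The initial score.* Take $X$ attaining $H$ and arrange it by levels into a plan. In the definition of $G$, a set $Y$ with $w(Y)\le\varepsilon$ gives at least $\ln(H+\theta)$. Any other $Y$ gives at least
$$\ln\theta+\ln(n^2+1)=\ln(nf(v^*)+\theta)\ge\ln(H+\theta).$$
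So $e^{V_0}\ge H$.

*The score falls little.* Fix $R$ and the choices before step $j$. The distribution of $F_j$ satisfies
$$\mathbb E[V_j(F_j)]+\tau_j\,\mathrm{Ent}(F_j)=\tau_j\ln\sum_{F\in\mathcal F_j}e^{V_j(F)/\tau_j}\ge\max_{F\in\mathcal F_j}V_j(F),$$
where $\mathrm{Ent}$ is entropy in nats. Since $|\mathcal F_j|\le(n+1)^{1/p_j}$, we have $\tau_j\,\mathrm{Ent}(F_j)\le1/L$.

The maximum on the right is at least the previous score, because the $j$th set of the previous best completion belongs to $\mathcal F_j$. Summing over $j$ gives $\mathbb E[G(\mathbf F)\mid R]\ge V_0-1$. As $G(\mathbf F)\le\ln(f(F^*)+\theta)$, Jensen's inequality yields
$$\mathbb E[f(F^*)\mid R]+\theta\ge H/e.\tag{3}$$

*Removing the probes.* Deleting a seller from the $i$th set of a plan lowers $G$ by at most $\Lambda p_i$, as is seen by adding that seller to $Y$.

Compare the probe sets $R$ and $R\cup\{u\}$, where $u\notin R$ and $\ell(u)=i$. For a given partial plan, the family $\mathcal F_j$ is the same in both cases. Each score $V_j(F)$ rises by an amount in $[0,\Lambda p_i]$ if $j<i$, and is unchanged if $j\ge i$. So the probability of any outcome $\mathbf F$ grows by a factor of at most
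$$\exp\Big(\sum_{j<i}\frac{\Lambda p_i}{\tau_j}\Big)\le\exp\Big(\frac{K}{4(K-1)}\Big)<2.$$

By Bayes' rule, given $\mathbf F$ and the probe status of all other sellers, $u$ is a non-probe with probability at least $1/3$. Given $\mathbf F$, the set $S$ can therefore be coupled to contain a $\frac13$-sample of $F^*$. Such a sample is one part of a uniformly random partition into three parts, so subadditivity gives $\mathbb E[f(S)\mid\mathbf F]\ge f(F^*)/3$. Combining this with (3) and averaging over $R$ and the windows proves the lemma. □

## Appendix C. Proof of Lemma 4

We drop the index $t$ from $\sigma,d,m,K$. Let $X$ attain $\Phi(b_t)$. Let $\hat c(u)$ be the smallest number $\sigma^{-i}$, for an integer $i\ge0$, that is at least $c'(u)$. Then $\hat c(u)\le1$ and $\hat c(X)\le\sigma b_t\le2m$. Each $\hat c(u)$ lies on exactly one of the stage's $d$ ladders, which partitions $X$ into $X^0,\dots,X^{d-1}$.

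Fix $r$ whose ladder is nonempty. Call $u\in X^r$ *hit* if it is a probe and its window contains the level with price $\hat c(u)$. The hit sellers form a $\frac1{2m}$-sample of $X^r$, and they satisfy $w(u)=\hat c(u)$.

For the analysis only, pack $X^r$ into $6m$ bins of capacity 1. Take the sellers in non-increasing order of $\hat c$, and put each in a uniformly random bin among those where it fits. A bin where $u$ does not fit has load above $1-\hat c(u)$ and at least $\hat c(u)$, hence above $1/2$. There are fewer than $4m$ such bins. So $u$ enters any given bin with conditional probability at most $1/(2m)$.

Each bin $Q$ can therefore be coupled to consist of hit sellers. By Lemma 3,
$$\mathbb E[h_{\hat c}(Q)]\le\mathbb E[H\mid t,r]\le e\,(3\,\mathbb E[f(S)\mid t,r]+\theta).\tag{4}$$

For every bin $Q$ of every nonempty ladder, choose a set $Y_Q$ attaining $h_{\hat c}(Q)$. There are at most $6dm=O(\log n)$ bins, and $\varepsilon=O(\log^3n)/K$ on every ladder. Since $K\ge(\log n)^{10}$, for large $n$ we have
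$$c'\Big(\bigcup_QY_Q\Big)\le\frac{O(\log^4n)}K\le K^{-1/2}=b_{t+1}.$$
Subadditivity gives $f(X)\le\sum_Qh_{\hat c}(Q)+\Phi(b_{t+1})$. Taking expectations and summing (4) over the bins proves the lemma. □

## Appendix D. Proof of Lemma 5

We use the fact that a binomial variable with mean $\mu$ is at least a positive integer $y$ with probability at most $(e\mu/y)^y$.

The block size $h_j/\alpha_j=2D^{L+3j-2}$ is an integer not exceeding $n$. Choose the blocks independently and uniformly. For a fixed $X$ with $|X|\le s_j$, a union bound over the $t_j$-element subsets of $X$ gives
$$\Pr[|C\cap X|\ge t_j]\le\Big(\frac{es_j}{t_j}\cdot\frac{h_j}{\alpha_jn}\Big)^{t_j}=\Big(\frac e{12D^2}\Big)^{t_j}\le(4D^2)^{-t_j}.$$
The number of such blocks is binomial with mean at most $n$, so it reaches $6n$ with probability at most $2^{-6n}$. A union bound over at most $2^n$ sets $X$ finishes the proof. □

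## Appendix E. Proof of Lemma 6

*Part 1.* For each block $C\in\mathcal C_j$, the variable $|C\cap N_j|$ is binomial with mean $2t_j/D$. The probability that it reaches $4t_j$ for some block is at most
$$n(4D^2)^{t_j}\Big(\frac e{2D}\Big)^{4t_j}=n\Big(\frac{e^4}{4D^2}\Big)^{t_j}\le n4^{-t_j}.$$
Outside this event $f_j(N_j)\le4/D$, and $f_j\le1$ always.

*Part 2.* Let $\mathcal E$ be the event that, among the first $\lfloor s_j\rfloor$ distinct sellers to accept a class-$j$ offer (or all of them, if there are fewer), at least $t_j$ lie in $C_j^*$. It contains the event in the statement.

Let $\Pr_0$ denote the modified distribution in which $\pi_j(u)=\varepsilon_j$ for all $u$. The block $C_j^*$ is still drawn, and all other thresholds are unchanged. Under $\Pr_0$ the run of the auction is independent of $C_j^*$, so Lemma 5 gives
$$\Pr\nolimits_0[\mathcal E]\le6(4D^2)^{-t_j}.\tag{5}$$

Now fix all blocks $C_1^*,\dots,C_L^*$, and consider a possible transcript stopped at the moment $\mathcal E$ first occurs. Let $a_u$ be the largest class that $u$ has accepted, or 0 if there is none. Let $b_u$ be the class it has rejected, or $L+1$ if there is none. The transcript occurs exactly when every seller's level lies in $[a_u,b_u)$, so its probability is
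$$\prod_u\big(\pi_{a_u}(u)-\pi_{b_u}(u)\big).$$

A factor differs between the two distributions only if $u\in C_j^*$ and $j\in\{a_u,b_u\}$. If $b_u=j$, it is smaller under the true distribution. If $a_u=j$, then by (2) it is larger by a factor of at most $\alpha_j/(\varepsilon_j/2)=D^2$. At the stopping time, at most $t_j$ members of $C_j^*$ have $a_u=j$.

Summing over stopped transcripts and averaging over the blocks gives $\Pr[\mathcal E]\le D^{2t_j}\Pr_0[\mathcal E]$. Together with (5), this proves Part 2.

*Part 3.* Let $I_{u,j}$ be the event that $u$ receives a class-$j$ offer when its cost is replaced by 0 and all other costs are unchanged. This event is independent of $\xi_u$. Pricing complexity $k$ gives $\sum_j\Pr[I_{u,j}]\le k$.

The actual run agrees with this altered run until $u$ first rejects. So $u\in A_j$ implies $I_{u,j}$. It also implies that either $\xi_u\le\varepsilon_j$, or $u\in C_j^*$ and $\xi_u\le\alpha_j$. Hence
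$$\mathbb E|A_j|\le\varepsilon_j\sum_u\Pr[I_{u,j}]+h_j.$$
Since $h_j/(\varepsilon_jn)\le D^{-L}$ and $k=L/D^2$, Markov's inequality gives
$$\sum_j\Pr[|A_j|>s_j]\le\sum_j\frac{\mathbb E|A_j|}{s_j}\le24D\,(k+LD^{-L})\le\frac{25L}D.\qquad\square$$
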